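# Sharp crossing thresholds for smoothed quantile regressions

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernandes, Guerre and Horta (2021) smooth the quantile regression objective by convolution and differentiate the fitted quantiles to estimate the conditional density. Their theory requires a bandwidth $h\gg(\ln n/n)^{1/3}$. We determine exactly how much smoothing it takes for the fitted quantiles not to cross. The setting is a correctly specified linear quantile model with a fixed number of continuous regressors on a compact convex support, and a nonnegative kernel such as the Gaussian. On a compact range of levels, and among polynomially small bandwidths, crossing disappears at $h=c^*\ln n/n$, where $c^*$ solves an explicit variational problem. The proof gives an Erdős–Rényi law for the Hessian along the estimated path. For bandwidths of smaller order, including the unsmoothed estimator, we find the exact asymptotic size of the largest gap between two levels whose fits cross. In location-scale models with regularly varying density-quantile function, we also locate the extreme level at which monotonicity is lost. In these models, for every bandwidth $n^{-\alpha}$ with $0<\alpha<1$ and every point of the covariate support other than the mean, the density estimator takes negative values with probability tending to one.

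**JEL classification numbers** C14, C21

**Keywords** convolution-based smoothing, Erdős–Rényi law, large deviations, quantile crossing, quantile density.

## 1 Introduction

Quantile regression (QR) describes a conditional distribution one level at a time (Koenker and Bassett, 1978). Nothing ties the fits at different levels together, so the fitted planes may cross. They are correctly ordered at the sample mean of the covariates (Bassett and Koenker, 1982), but need not be elsewhere.

Fernandes, Guerre and Horta (2021), henceforth FGH, convolve the QR objective with a kernel of bandwidth $h$. The fitted quantiles become differentiable in the level, and the reciprocal of the derivative estimates the conditional density. FGH prove uniform consistency of this estimator on compact ranges of levels when $nh^3/\ln n\to\infty$. They note that it is a proper density whenever the derivative stays positive. They also observe that their fitted paths look monotone without the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010). This leaves open how small $h$ may be, and how far into the tails monotonicity extends.

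We answer both questions with exact constants. We assume a correctly specified model, a fixed number of continuous regressors with compact convex support, and a nonnegative Lipschitz kernel with exponential tails. There are four results.

First, when $nh/\ln n$ has a finite positive limit, the Hessians met along the estimated path fill out a deterministic set, which we identify. Second, for polynomially small bandwidths, crossing on a compact range of levels has a sharp threshold at $h=c^*\ln n/n$. At $h=c\ln n/n$ with $0<c<c^*$, the levels at which the density estimate is negative have measure $n^{-c/c^*+o_p(1)}$. Third, for $h=o(\ln n/n)$, including $h=0$, the largest gap between two levels whose fits cross is asymptotic to an explicit multiple of $\ln n/n$. Fourth, the threshold extends to extreme levels under a tail regularity condition, and there it binds at ordinary bandwidths. With Gaussian errors and the rule of thumb of FGH, monotonicity is lost at an explicit multiple of $n^{-4/5}\sqrt{\ln n}$.

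The difficulty is that the estimator fluctuates by $n^{-1/2}$, which is much more than the critical bandwidth. With $d$ coefficients, the tube in which the path lies contains about $n^{(d+1)/2}$ cells of diameter $h$. The path visits about $n$ of them, and it chooses them using the same observations that determine the Hessian. A union bound over the tube therefore misses the constant by the factor $(d+1)/2$, and says nothing about necessity. We show that rare local configurations occur along the path as often as they would in $n$ independent cells, up to factors $n^{o(1)}$.

Without covariates there is no crossing, and the Hessian is a kernel density estimator. Its behavior at $h\asymp\ln n/n$ then follows from Deheuvels and Mason (1992), who build on Erdős and Rényi (1970). With covariates, uniform bounds of the kind in Einmahl and Mason (2005) or He, Pan, Tan and Zhou (2023) can be used to show that a large unspecified multiple of $\ln n/n$ suffices. Kato (2012) and Rothe and Wied (2020) study related Hessian and derivative estimators at a single level. For the standard estimator, Neocleous and Portnoy (2008) show that interpolation over a grid restores monotonicity for a range of meshes. We know of no earlier exact threshold for either the bandwidth or the mesh.

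Our upper bounds sum over the possible positions of the estimator. This is a rough version of the finite-sample density calculations of Koenker and Bassett (1978) and Portnoy (1991, 2012). Our lower bounds combine Cramér's exponential tilting with the switching method of combinatorics (see Hasheminezhad and McKay, 2010).

Section 2 defines the estimator and the constants. Section 3 states the results, Section 4 works out the case of one regressor, and Section 5 concludes. All proofs of the results in Section 3 are in Appendix A.

## 2 Smoothed QR estimation and crossing

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X=(1,Z')'\in\mathbb R^d$ and $d\ge2$ is fixed. The conditional quantiles are $x'\beta(\tau)$ for all $\tau\in(0,1)$ and $x\in\operatorname{supp}X$. Let $F(\cdot|x)$ and $f(\cdot|x)$ be the conditional cdf and density, and put
$$
\mu=\mathbb EX,\qquad q(\tau|x)=x'\beta^{(1)}(\tau),\qquad q(\tau)=q(\tau|\mu),\qquad f_\tau(x)=1/q(\tau|x).
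$$

Let $k$ be a probability density with cdf $K$, and let $\rho_\tau(t)=t[\tau-\mathbb I(t<0)]$. For a bandwidth $\hat h\ge0$, which may depend on the data but not on $\tau$, the estimator $\hat\beta(\tau)$ is any minimizer of the convex function
$$
b\mapsto\sum_{i=1}^n\int\rho_\tau(Y_i-X_i'b+\hat hu)\,k(u)\,du .
$$
The value $\hat h=0$ gives the standard QR estimator. For $\hat h>0$, the Hessian and the quantile density estimator of FGH are
$$
\hat D(\tau)=\frac1{n\hat h}\sum_{i=1}^nX_iX_i'\,k\Big(\frac{X_i'\hat\beta(\tau)-Y_i}{\hat h}\Big),\qquad \hat q(\tau|x)=x'\hat D^{-1}(\tau)\bar X .
$$
Where $\hat D(\tau)$ is nonsingular, $\hat\beta(\tau)$ is unique and $\hat q(\tau|x)$ is the derivative of $x'\hat\beta(\tau)$. The density estimate at $x'\hat\beta(\tau)$ is $1/\hat q(\tau|x)$.

Fix a compact set $\mathcal X\subset\operatorname{supp}X$ that contains a point other than $\mu$. It may be a single point or the whole support. We call a level $\tau$

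- *regular* if $\hat D(\tau)$ is nonsingular and $\hat q(\tau|x)>0$ for all $x\in\mathcal X$;
- *reversed* if $\hat D(\tau)$ is nonsingular and $\hat q(\tau|x)<0$ for some $x\in\mathcal X$.

On an interval of regular levels, the fitted quantiles are strictly increasing throughout $\mathcal X$. Near a reversed level they cross, and the density estimate is negative.

### 2.1 The crossing constants

A *weight* is a function $w(x)=1/(x'\nu)$, where $x'\nu>0$ on $\operatorname{supp}X$. For symmetric $d\times d$ matrices $\Theta$ and $M$, define
$$
\Lambda_w(\Theta)=\mathbb E\Big[w(X)\int\big(e^{k(u)X'\Theta X}-1\big)du\Big],\qquad I_w(M)=\sup_\Theta\{\operatorname{tr}(\Theta M)-\Lambda_w(\Theta)\},
$$
$$
\kappa(w)=\inf\{I_w(M):\ M\text{ positive definite},\ x'M^{-1}\mu<0\text{ for some }x\in\mathcal X\}.\tag{1}
$$
The function $I_w$ is the large deviation rate of the Hessian at a deterministic plane. Hence $\kappa(w)$ is the cost of the cheapest Hessian that reverses a level.

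The unsmoothed counterpart is defined for $\theta,v\in\mathbb R^d$ by
$$
L_w(\theta,v)=\mathbb E\Big[w(X)\,|X'v|\big(e^{\operatorname{sgn}(X'v)X'\theta}-1\big)\Big],\qquad J_w(v)=\sup_\theta\{\theta'\mu-L_w(\theta,v)\},
$$
$$
\kappa^0(w)=\inf\{J_w(v):\ x'v<0\text{ for some }x\in\mathcal X\}.\tag{2}
$$
We write $I_\tau$, $\kappa_\tau$ and $\kappa^0_\tau$ when $w=f_\tau$. For $t>0$,
$$
I_{tw}(tM)=tI_w(M),\qquad\kappa(tw)=t\kappa(w),\qquad\kappa^0(tw)=\kappa^0(w).\tag{3}
$$
Lemma 1 shows that both constants are positive, finite and continuous in $\tau$.

## 3 Asymptotic theory

Put $N(\tau)=n\tau(1-\tau)$. We consider compact intervals $\mathcal T_n\subset(0,1)$ that contain a fixed nondegenerate interval and on which $N(\tau)\ge n^a$. Here and below, $a>0$ is an arbitrarily small constant, and conditions need only hold for large $n$. We write $\mathcal T$ when the interval does not depend on $n$.

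### 3.1 Assumptions

**Assumption X** The vector $Z$ has a Lebesgue density, and its support is compact and convex.

**Assumption Q**

- **Q1** The function $\beta$ is continuously differentiable on $(0,1)$, and $q(\tau|x)>0$ on $(0,1)\times\operatorname{supp}X$.
- **Q2** Near any end of $(0,1)$ that $\mathcal T_n$ approaches, $q(\tau|x)/q(\tau)$ is bounded away from zero uniformly in $x$. Moreover, $\|\beta^{(1)}(\varsigma)-\beta^{(1)}(\tau)\|=o(q(\tau))$ there whenever $|\varsigma-\tau|=o(\tau(1-\tau))$.

**Assumption K**

- **K1** The kernel is an even Lipschitz probability density, with $k(u)+|k^{(1)}(u)|\le Ce^{-|u|/C}$ almost everywhere for some $C$.
- **K2** $\hat h/h\to1$ in probability, where $h$ is deterministic, $nh\ge a\ln n$, and $h\le n^{-a}\tau(1-\tau)q(\tau)$ on $\mathcal T_n$.
- **K3** $n\hat h/(\ln n\,\min_{\mathcal T_n}q)\to0$ in probability.

Assumptions X, Q and K1 are in force throughout, while K2 and K3 are alternatives. On a fixed interval, Q2 is void and the upper bound in K2 only says that $h$ is polynomially small. No derivative of the conditional density is needed. Assumption K1 covers the Gaussian, logistic and Epanechnikov kernels. It excludes the higher-order kernels that FGH also allow.

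### 3.2 The Hessian along the estimated path

**Theorem 1** *Let K2 hold on a fixed interval $\mathcal T$, with $nh/\ln n\to c\in(0,\infty)$. Then*
$$
\{(\tau,\hat D(\tau)):\tau\in\mathcal T\}\ \longrightarrow\ \{(\tau,M):\tau\in\mathcal T,\ c\,I_\tau(M)\le1\}
$$
*in probability for the Hausdorff distance. If $nh/\ln n\to\infty$, then $\hat D(\tau)$ converges in probability to $D(\tau)=\mathbb E[XX'f_\tau(X)]$, uniformly on $\mathcal T$.*

The bound on $c\,I_\tau(M)$ is one in every dimension. The path visits every Hessian that one would expect among $n$ independent windows, and none of the more extreme ones.

### 3.3 The crossing threshold

Define
$$
\Gamma_n=\min_{\tau\in\mathcal T_n}\frac{nh\,\kappa_\tau}{\ln N(\tau)} .
$$

**Theorem 2** *Let K2 hold.*

*(i) If $\liminf\Gamma_n>1$, then all levels in $\mathcal T_n$ are regular with probability tending to one.*

*(ii) If $\limsup\Gamma_n<1$, then $\mathcal T_n$ contains reversed levels with probability tending to one.*

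On a fixed interval the critical bandwidth is therefore $c^*\ln n/n$, where
$$
c^*=1\big/\min_{\tau\in\mathcal T}\kappa_\tau .
$$
The next result measures how much crossing remains below the threshold.

**Theorem 3** *Let K2 hold on a fixed interval $\mathcal T$, with $nh/\ln n\to c\in(0,c^*)$. The sets of reversed levels and of nonregular levels in $\mathcal T$ both have Lebesgue measure $n^{-c/c^*+o_p(1)}$.*

### 3.4 Smaller bandwidths and the standard estimator

Under K3 the Hessian may be singular or undefined, so we measure crossing directly. Let
$$
G_n=\sup\{\varsigma-\tau:\ \tau<\varsigma\text{ in }\mathcal T_n,\ x'\hat\beta(\varsigma)<x'\hat\beta(\tau)\text{ for some }x\in\mathcal X\},
$$
with $\sup\emptyset=0$.

**Theorem 4** *Let K3 hold, and put $g_n=\max_{\tau\in\mathcal T_n}\ln N(\tau)/\kappa^0_\tau$. Then $nG_n/g_n\to1$ in probability, for any choice of minimizers.*

Smoothing at a scale below $\ln n/n$ thus has no first-order effect on the largest crossing gap. With iid errors, $\kappa^0_\tau$ depends on the design and on $\mathcal X$, but not on $\tau$ or the error law.

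The proof also identifies the critical mesh for interpolation. Fix $\delta\in(0,1)$ and an equally spaced grid covering $\mathcal T_n$. With probability tending to one, the fits on the grid are correctly ordered if the mesh is $(1+\delta)g_n/n$, and are not if it is $(1-\delta)g_n/n$.

Theorems 1, 2 and 4 together cover arbitrarily small bandwidths.

**Corollary 1** *Fix $\mathcal T$, and let $\hat h/h\to1$ in probability for a deterministic $h\in(0,n^{-a}]$.*

*(i) The probability that $x'\hat\beta(\cdot)$ is nondecreasing on $\mathcal T$ for all $x\in\mathcal X$ tends to one if $\liminf nh/\ln n>c^*$. It tends to zero if $\limsup nh/\ln n<c^*$.*

*(ii) For $x\in\operatorname{supp}X$ with $x\ne\mu$, the estimator $\hat q(\cdot|x)$ is uniformly consistent on $\mathcal T$ if and only if $nh/\ln n\to\infty$. A singular Hessian counts as a failure of consistency.*

### 3.5 Extreme quantile levels

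Consider the location-scale model $Y=X'b_0+(X'\sigma)U$, with $x'\sigma>0$ on $\operatorname{supp}X$. The error $U$ is independent of $X$ and has a positive continuous density on $\mathbb R$. Suppose that $\chi(\tau)=f_U(F_U^{-1}(\tau))$ is regularly varying at zero with index $1+\xi$, where $\xi\ge0$. Gaussian and logistic errors have $\xi=0$, and Student errors have $\xi>0$. By (3), $\kappa_\tau=\kappa_*\chi(\tau)$, where $\kappa_*$ is the constant (1) for the weight $1/(x'\sigma)$.

**Corollary 2** *In this model, let $\hat h/h\to1$ in probability, where $h=n^{-\alpha+o(1)}$ is deterministic and $0<\alpha<1$. Let $\tau_n^*\to0$ satisfy*
$$
nh\,\kappa_*\,\chi(\tau_n^*)\sim\frac{\alpha+\xi}{1+\xi}\,\ln n .
$$
*Then the suprema of the reversed levels and of the nonregular levels in $(0,1/2]$ both equal $\tau_n^*(1+o_p(1))$.*

Taking $\mathcal X=\{x\}$ shows that, at each support point $x\ne\mu$, the density estimate is negative somewhere with probability tending to one. The positivity condition under which FGH obtain a proper density therefore fails in these models. Their theorems concern compact ranges of levels and are not affected.

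For iid standard Gaussian errors and $h=An^{-1/5}$, which is the form of their rule of thumb,
$$
\tau_n^*\sim\frac{\sqrt{\ln n}}{\sqrt{40}\,A\,\kappa_*\,n^{4/5}} .
$$
By Theorem 4, the standard estimator interpolated on a grid of mesh $C\ln n/n$, with $C$ large enough, stays monotone down to the level $n^{-1+a}$.

## 4 An example with one regressor

Let $d=2$ and $\mathcal X=\{(1,z)'\}$. Then $\det(M)\,x'M^{-1}\mu=\operatorname{tr}(BM)$, where the symmetric matrix $B$ is defined by $X'BX=(Z-z)(Z-\mathbb EZ)$. By Lemma 1 and its proof, $\kappa_\tau$ is the infimum of $I_\tau$ over the half-space $\operatorname{tr}(BM)\le0$, whose interior contains points of finite rate. Lagrange duality gives
$$
\kappa_\tau=\max_{\theta\ge0}\ \mathbb E\Big[f_\tau(X)\int\Big(1-e^{-\theta k(u)(Z-z)(Z-\mathbb EZ)}\Big)du\Big].
$$
This is a concave problem in one variable. When $\mathcal X$ is the whole support, the constant is the smaller of the values at the two endpoints.

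As a numerical illustration, take a uniform regressor and the Gaussian kernel, as in the simulations of FGH, with iid errors. Quadrature gives $\kappa_*\approx0.61$ for the whole support. For standard Gaussian errors and $\mathcal T=[0.05,0.95]$, this yields $c^*\approx16$.

## 5 Concluding remarks

For monotonicity on compact ranges of levels, the bandwidth condition of FGH can be relaxed from $h\gg(\ln n/n)^{1/3}$ to $h\ge(c^*+\delta)\ln n/n$, and the constant $c^*$ cannot be lowered. The same variational problem determines how far into the tails a conventional bandwidth keeps the fitted quantiles in order.

The proofs do not cover higher-order kernels, for which the objective is not convex. They also leave out discrete regressors and a number of regressors that grows with $n$.

## References

Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. *Journal of the American Statistical Association* 77, 407–415.

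Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability* 20, 1248–1287.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics* 33, 1380–1403.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *Journal d'Analyse Mathématique* 23, 103–111.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5, 210–216.

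Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39, 338–357. arXiv:1905.08535.

Hasheminezhad, M. and McKay, B. D. (2010). Combinatorial estimates by the switching method. *Contemporary Mathematics* 531, 209–221.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics* 232, 367–388.

Kato, K. (2012). Asymptotic normality of Powell's kernel estimator. *Annals of the Institute of Statistical Mathematics* 64, 255–273.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. *Statistics & Probability Letters* 78, 1226–1229.

Portnoy, S. (1991). Asymptotic behavior of the number of regression quantile breakpoints. *SIAM Journal on Scientific and Statistical Computing* 12, 867–883.

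Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rothe, C. and Wied, D. (2020). Estimating derivatives of function-valued parameters in a class of moment condition models. *Journal of Econometrics* 217, 1–19.

## A Proofs of main results

The letter $C$ stands for constants that do not depend on $n$. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over the stated ranges. Assumption X implies that $\mathbb EZ$ is interior to the support of $Z$, and that $X'v\ne0$ almost surely for each $v\ne0$.

### A.1 The rate functions

Let $\mathcal M$ be the closed convex cone generated by $\{xx':x\in\operatorname{supp}X\}$. Let $\mathcal C$ be the closed set of symmetric matrices that either are not positive definite or satisfy $x'M^{-1}\mu\le0$ for some $x\in\mathcal X$. For $w(x)=1/(x'\nu)$, put $W=\mathbb E[w(X)XX']$, so that $W\nu=\mu$.

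**Lemma 1**

*(i) $I_w$ is convex, has compact sublevel sets, is infinite outside $\mathcal M$, and vanishes only at $W\in\operatorname{int}\mathcal M$. Each $M\in\operatorname{int}\mathcal M$ equals $\nabla\Lambda_w(\Theta)$ for some $\Theta$.*

*(ii) $\kappa(w)=\inf_{\mathcal C}I_w$, and the infimum in (1) may be restricted to $\operatorname{int}\mathcal M$.*

*(iii) The supremum defining $J_w(v)$ is attained when it is finite. The infimum in (2) is unchanged if $x'v<0$ is replaced by $x'v\le0$.*

*(iv) $\kappa(w)$ and $\kappa^0(w)$ are positive, finite and continuous in $\nu$.*

**Proof of Lemma 1** (i) The function $\Lambda_w$ is finite, convex and differentiable, with $\nabla\Lambda_w(0)=W$. Hence $W$ is the only zero of $I_w$. As a supremum of continuous functions, $I_w(M)$ is jointly lower semicontinuous in $(\nu,M)$. Taking $\Theta=M/\|M\|$ gives $I_w(M)\ge\|M\|-C$, locally uniformly in $\nu$.

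The support function of $\{I_w<\infty\}$ is $\lim_{t\to\infty}\Lambda_w(t\Theta)/t$ (Rockafellar, 1970, Theorem 13.3). This limit is zero if $x'\Theta x\le0$ on $\operatorname{supp}X$, and infinite otherwise. So the closure of $\{I_w<\infty\}$ is $\mathcal M$. At an interior point $M$, the function $I_w$ has a subgradient $\Theta$, and then $M=\nabla\Lambda_w(\Theta)$. Finally, if $\Theta\ne0$ and $x'\Theta x\le0$ on the support, then $\operatorname{tr}(\Theta W)<0$. Hence $W$ is interior.

(ii) Take $x=(1,z')'\in\mathcal X$ with $x\neq\mu$, and a point $z_0$ on the open segment from $\mathbb EZ$ to $z$. Let $M_0\in\mathcal M$ be the second moment matrix of $X$ when $Z$ is uniform on a small ball around $z_0$. If the covariance of this law is $\delta$ times the identity, then
$$
x'M_0^{-1}\mu=1+(z-z_0)'(\mathbb EZ-z_0)/\delta ,
$$
which is negative for small $\delta$. After a small perturbation, $M_0\in\operatorname{int}\mathcal M$. In particular $\kappa(w)<\infty$.

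Now let $M\in\mathcal C$ have finite rate. We find $M_1\in\operatorname{int}\mathcal M$ such that $M_t=(1-t)M+tM_1$ satisfies the constraint in (1) for small $t>0$. This suffices, because $M_t\in\operatorname{int}\mathcal M$ and $\limsup_{t\to0}I_w(M_t)\le I_w(M)$ by convexity.

Suppose that $Mv=0$ for some $v\ne0$. For every $\Theta$, monotone convergence gives $\lim_{t\to\infty}\Lambda_w(\Theta-tvv')\le0$. Thus $I_w(M)\ge\operatorname{tr}(\Theta M)$ for all $\Theta$, which forces $M=0$. Take $M_1=M_0$.

Otherwise $M$ is positive definite and $x'M^{-1}\mu\le0$ for some $x\in\mathcal X$. If the inequality is strict, take $M_1=W$. If it is an equality, put $v_1=M^{-1}x$ and $v_2=M^{-1}\mu$. Then $v_1\ne0$, $v_1'\mu=0$ and $v_2'\mu>0$. Some support point $y$ near $\mu$ therefore has $(v_1'y)(v_2'y)>0$. Take $M_1\in\operatorname{int}\mathcal M$ close to $yy'$. The derivative of $x'M_t^{-1}\mu$ at $t=0$ is $-v_1'M_1v_2<0$.

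(iii) If $\mu'v\le0$, take $\theta=\theta_0-tv$ and let $t\to\infty$. This gives $J_w(v)\ge\theta_0'\mu$ for every $\theta_0$, so $J_w(v)=\infty$.

Let $\mu'v>0$ and $\theta\ne0$. If $\operatorname{sgn}(X'v)X'\theta>0$ with positive probability, then $L_w(t\theta,v)$ grows faster than linearly in $t$. If not, $L_w(t\theta,v)$ is bounded for $t\ge0$, and $y'\theta\le0$ for support points $y$ near $\mu$, which implies $\theta'\mu<0$. In both cases the convex function $L_w(\theta,v)-\theta'\mu$ tends to infinity along the ray. It is therefore positive on a large sphere, and stays so under small changes of $(\nu,v)$. Hence the supremum is attained, and $J_w(v)$ is finite and jointly continuous on $\{\mu'v>0\}$. Replacing $v$ by $v-tx$ with $t\downarrow0$ proves the second claim.

(iv) For $x\ne\mu$ in $\mathcal X$, the vectors $x$ and $\mu$ are linearly independent. So some $v$ has $x'v<0<\mu'v$, and $\kappa^0(w)<\infty$. The function $J_w(v)$ is jointly lower semicontinuous and vanishes only when $Wv=\mu$, that is, at $v=\nu$. Taking $\theta=-v/\|v\|$ gives $J_w(v)\ge\|v\|/C-C$.

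By (ii) and (iii), both constants are therefore attained minima over closed sets, and are lower semicontinuous in $\nu$. They are positive because $x'W^{-1}\mu=x'\nu>0$ on $\mathcal X$.

Upper semicontinuity of $\kappa^0$ follows from the continuity in (iii). For $\kappa$, let $w_1\to w$, and choose $\delta\to0$ with $w_1\ge(1-\delta)w$. Put $E=\mathbb E[(w_1-(1-\delta)w)XX']$, which tends to zero. Since $e^t-1\ge t$, we have $\Lambda_{w_1}(\Theta)\ge(1-\delta)\Lambda_w(\Theta)+\operatorname{tr}(\Theta E)$. For $M\in\operatorname{int}\mathcal M$, it follows that
$$
I_{w_1}(M)\le(1-\delta)\,I_w\Big(\frac{M-E}{1-\delta}\Big)\to I_w(M).
$$
Part (ii) completes the proof. ∎

The vectors $\nu(\tau)=\beta^{(1)}(\tau)/q(\tau)$ satisfy $\mu'\nu(\tau)=1$ and, on $\mathcal T_n$, $x'\nu(\tau)\ge1/C$ over the support. They thus lie in a compact set. By (3) and Lemma 1, $q(\tau)\kappa_\tau$ and $\kappa_\tau^0$ are bounded away from zero and infinity on $\mathcal T_n$.

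### A.2 Localization

A *block* with center $\bar\tau\in\mathcal T_n$ is the interval
$$
\mathcal J=\{\tau\in\mathcal T_n:\ |\tau-\bar\tau|\le N/(n\ln n)\},\qquad N=N(\bar\tau).
$$
Note that $\ln N\asymp\ln n$. Since $\ln(\tau/(1-\tau))$ varies by $O(\ln n)$ on $\mathcal T_n$, we can choose $O(\ln^2n)$ blocks so that any two levels within $\ln^2n/n$ of each other lie in a common block.

Put $\Delta=q(\bar\tau)/n$. We treat two cases together.

- In the *smooth case*, K2 holds and $\lambda=h/\Delta$. Then $\lambda\le n^{-a}N$.
- In the *rough case*, K3 holds, $\lambda\asymp\ln n$ is a sequence of our choice, and $h=\lambda\Delta$ is an auxiliary length. Then $\hat h/h\to0$ in probability.

By changing $\hat h$ on an event of vanishing probability, we may assume that $\hat h/h$ converges at a deterministic rate.

A sequence of blocks, possibly along a subsequence of sample sizes, is *convergent* if $\nu(\bar\tau)\to\nu$ and $\lambda/\ln N\to\gamma\in(0,\infty]$. We use the following reduction. Suppose that $\lambda/\ln N$ is bounded away from zero over all blocks. Suppose also that, along every convergent sequence, some failure has probability $O(n^{-\delta})$ for a $\delta>0$. Then, with probability tending to one, it occurs in none of the $O(\ln^2n)$ blocks. Otherwise the worst blocks would have a convergent subsequence with failure probability at least $1/(C\ln^2n)$.

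Until Section A.5, fix a convergent sequence. Put $w(x)=1/(x'\nu)$ and
$$
\mathcal B=\{b:\|b-\beta(\bar\tau)\|\le\Delta N/\sqrt{\ln n}\}.
$$
By Assumption Q, uniformly for $x\in\operatorname{supp}X$ and $|y-x'\beta(\bar\tau)|\le C\Delta N/\sqrt{\ln n}$,
$$
n\Delta f(y|x)=w(x)+o(1),\qquad F(y|x)=\bar\tau+o(N/n).\tag{4}
$$
Put $u_i(b)=(X_i'b-Y_i)/h$. By (4), for $b\in\mathcal B$, these scaled residuals have intensity $\lambda(w(x)+o(1))$ near zero at covariate value $x$.

The score is
$$
S(b;\tau)=\sum_iX_i\big[K(u_i(b)h/\hat h)-\tau\big],
$$
with $\mathbb I(u_i(b)\ge0)$ in place of $K(\cdot)$ if $\hat h=0$. It is a subgradient of the objective, hence a monotone map of $b$. At a minimizer it vanishes if $\hat h>0$. If $\hat h=0$ it is bounded by $C$ there, since almost surely no plane $y=x'b$ contains more than $d$ observations. Convexity also gives:
$$
\text{if }(b-b_1)'S(b;\tau)>0\text{ on a sphere centered at }b_1,\text{ all minimizers lie in the enclosed ball.}\tag{5}
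$$

We compare $S$ with a score that has a deterministic bandwidth and a kernel of compact support. Let $\ell=(\ln n)^{1/4}$. In the smooth case, let $K_\infty=K$, let $k^\circ$ be the density proportional to $k(u)\min\{1,(\ell/2-|u|)_+\}$, and let $K^\circ$ be its cdf. In the rough case, let $K_\infty(u)=K^\circ(u)=\mathbb I(u\ge0)$. Define
$$
S^\circ(b;\tau)=\sum_iX_i[K^\circ(u_i(b))-\tau].
$$
In the smooth case, also put $H=h\,\partial S/\partial b'$, $H^\circ=h\,\partial S^\circ/\partial b'$ and
$$
\hat M(\tau)=H(\hat\beta(\tau))/\lambda=q(\bar\tau)\hat D(\tau).
$$

The *strip* of $b$ consists of the observations with $|u_i(b)|\le\ell$. *Lattice points* are the elements of $\Delta\mathbb Z^d$. Let $r=(\sqrt N+\lambda)\ln n$, and let $\mathcal N(\tau)$ be the set of lattice points within $2\Delta r$ of $\beta(\tau)$. For $\tau\in\mathcal J$, these points are within $O(\Delta N/\ln n)$ of the center of $\mathcal B$.

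**Lemma 2** *For large $n$, there is an event $\mathcal G$ of probability at least $1-1/n$ on which the following hold for all $b,b_1,b_2\in\mathcal B$ and $\tau\in\mathcal J$.*

*(i) $\bar X=\mu+o(1)$, and each strip contains at most $C\ell\lambda$ observations. If $\|b_1-b_2\|\le\Delta\sqrt\lambda$, then $S(b_1;\tau)-S^\circ(b_2;\tau)=o(\lambda)$.*

*(ii) With $t=\|b_2-b_1\|/\Delta$,*
$$
\|S^\circ(b_2;\tau)-S^\circ(b_1;\tau)-W(b_2-b_1)/\Delta\|\le o(1)\,t+C\big(\sqrt{t\ln n}+\lambda\big).
$$

*(iii) Every minimizer at level $\tau$ lies within $\Delta r$ of $\beta(\tau)$.*

*(iv) In the smooth case, $H(b)-H^\circ(b)=o(\lambda)$ and $\|H(b_2)-H(b_1)\|\le C\lambda\|b_2-b_1\|/h$. If $\gamma=\infty$, then $H(b)/\lambda=W+o(1)$.*

**Proof of Lemma 2** By Bernstein's inequality, a sum of bounded independent terms with variance at most $V$ lies within $A(\sqrt{V\ln n}+\ln n)$ of its mean, except with probability $Cn^{-A/C}$. We apply this, with $A$ large, to polynomially many sums. They are indexed by the lattice points in or next to $\mathcal B$, and by a grid of levels with mesh $1/n$.

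(i) and (iv). The claim on $\bar X$ is immediate. By (4), the number of $u_i(b)$ in $[j,j+1]$ has mean $O(\lambda)$ for integers $|j|\le2\ln^2n$. Since $\lambda\ge\ln n/C$, all these numbers are at most $C\lambda$ at lattice points. Rounding $b$ to the lattice moves $u_i(b)$ by $O(1/\lambda)$, so the bound extends to $\mathcal B$. This controls the strips. It also gives, for any fixed $A_0>0$,
$$
\sum_ie^{-|u_i(b)|/A_0}=O(\lambda),\tag{6}
$$
because the terms with $|u_i(b)|>\ln^2n$ sum to $o(1)$.

In the smooth case, K1 shows that $K(uh/\hat h)$ and its derivative differ from $K^\circ(u)$ and $k^\circ(u)$ by at most $o(1)e^{-|u|/C}$. By (6), $S-S^\circ$ and $H-H^\circ$ are $o(\lambda)$. Likewise, K1 and (6) give $\|H\|\le C\lambda$ and the Lipschitz bound. So $S$ changes by $O(\sqrt\lambda)$ over a distance $\Delta\sqrt\lambda$, which proves (i). The sum $H^\circ(b)$ has mean $\lambda(W+o(1))$ and variance $O(\lambda)$, which gives the claim for $\gamma=\infty$.

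In the rough case, choose a deterministic $\delta_n\to0$ with $\delta_n\ge\max(\hat h/h,1/\lambda)$. The $i$th terms of $S(b_1;\tau)$ and $S^\circ(b_2;\tau)$ differ by at most
$$
C\,\mathbb I\big(|u_i(b_1)|\le C\sqrt{\delta_n}\big)+o(1)\,e^{-|u_i(b_1)|}.
$$
At a lattice point, the number of $i$ with $|u_i|\le C\sqrt{\delta_n}$ is binomial with mean $O(\lambda\sqrt{\delta_n})$. Put $\epsilon_n=|\ln\delta_n|^{-1/2}$. This number exceeds $\epsilon_n\lambda$ with probability at most $(C\sqrt{\delta_n}/\epsilon_n)^{\epsilon_n\lambda}$, which is smaller than any power of $1/n$. Rounding and (6) give (i).

(ii) By (4), the increment of $S^\circ$ has mean $(W+o(1))(b_2-b_1)/\Delta$. Its terms are bounded, and their absolute means sum to $O(t)$ because $K^\circ$ is monotone. So its variance is $O(t)$. This proves the bound at lattice points, and (i) extends it to $\mathcal B$.

(iii) By (4), $S^\circ(\beta(\tau);\tau)$ has mean $O(\lambda)$ and variance $O(N)$. Hence $S(\beta(\tau);\tau)=O(\lambda+\sqrt{N\ln n})=o(r)$, first on the grid of levels and then on $\mathcal J$ by (i). By (i) and (ii), $S(b;\tau)=W(b-\beta(\tau))/\Delta+o(r)$ when $\|b-\beta(\tau)\|=\Delta r$. Now apply (5). ∎

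We record a consequence. Let $\tau,\varsigma\in\mathcal J$ with $|\varsigma-\tau|\le1/n$, and let $b$ be a lattice point nearest to a minimizer at level $\varsigma$. On $\mathcal G$,
$$
b\in\mathcal N(\tau)\qquad\text{and}\qquad S^\circ(b;\tau)=o(\lambda).\tag{7}
$$

### A.3 Upper bounds along the path

The next lemma shows that letting the data choose the strip costs only a power of $\ln n$.

**Lemma 3** *Let $\gamma<\infty$ and $\tau\in\mathcal J$. For each $b\in\mathcal N(\tau)$, let $A_b$ be an event determined by the observations in the strip of $b$. Then*
$$
\Pr\big(\|S^\circ(b;\tau)\|\le\lambda\text{ and }A_b\text{ occurs, for some }b\in\mathcal N(\tau)\big)\le(\ln n)^C\max_b\Pr(A_b)+e^{-n}.
$$

**Proof of Lemma 3** Fix $b$. Its strip contains more than $n/2$ observations with probability at most $2^n(C\ell\lambda/n)^{n/2}\le e^{-2n}$. Outside this event, condition on the observations in the strip and on their indices.

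The other observations are then iid and contribute terms $X_i(\zeta_i-\tau)$, where $\zeta_i=\mathbb I(u_i(b)>\ell)$. By (4), the conditional law of $X_i$ has density at least $1/2$ with respect to the law of $X$. Moreover, $\pi(x)=\Pr(\zeta_i=1|X_i=x)$ satisfies $\pi(1-\pi)\ge N/(2n)$. Since
$$
|1-\pi+\pi e^{\mathrm it}|^2=1-2\pi(1-\pi)(1-\cos t),
$$
the conditional characteristic function of $S^\circ(b;\tau)$ has modulus at most $\exp(-N\|\theta\|^2/C)$ for $\|\theta\|\le1/\lambda$.

We use the inequality of Esseen (1966): every random vector $T$ in $\mathbb R^d$ satisfies
$$
\Pr(\|T\|\le\lambda)\le C\lambda^d\int_{\|\theta\|\le1/\lambda}|\mathbb Ee^{\mathrm i\theta'T}|\,d\theta .
$$
It follows by bounding the indicator of the unit ball by a nonnegative function whose Fourier transform is bounded and supported in the unit ball.

The conditional probability of $\|S^\circ(b;\tau)\|\le\lambda$ is thus at most $C\lambda^dN^{-d/2}$. The set $\mathcal N(\tau)$ has at most $CN^{d/2}\ln^dn$ points, and $\lambda\le C\ln n$. Summing over $b$ proves the lemma. ∎

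**Lemma 4** *Consider the smooth case, and let $\mathcal F$ be a closed set of symmetric matrices.*

*(i) Let $\gamma<\infty$ and $t<\gamma\inf_{\mathcal F}I_w$. For large $n$ and all $\tau\in\mathcal J$,*
$$
\Pr\big(\mathcal G,\ \hat M(\varsigma)\in\mathcal F\text{ for some }\varsigma\in\mathcal J\text{ with }|\varsigma-\tau|\le1/n\big)\le N^{-t}.
$$

*(ii) Suppose that $\mathcal F$ is disjoint from $\{\gamma I_w\le1\}$, read as $\{W\}$ if $\gamma=\infty$. Then the probability that $\hat M(\tau)\in\mathcal F$ for some $\tau\in\mathcal J$ is $O(n^{-\delta})$ for some $\delta>0$.*

**Proof of Lemma 4** (i) Since $I_w$ has compact sublevel sets, some closed $\epsilon$-neighborhood $\mathcal F^\epsilon$ still satisfies $t<\gamma\inf_{\mathcal F^\epsilon}I_w$. By (7) and Lemma 2(iv), the event in question yields $b\in\mathcal N(\tau)$ with $\|S^\circ(b;\tau)\|\le\lambda$ and $H^\circ(b)/\lambda\in\mathcal F^\epsilon$. The latter event is determined by the strip of $b$.

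By (4), along any deterministic sequence $b\in\mathcal B$,
$$
\lambda^{-1}\ln\mathbb E\exp\{\operatorname{tr}(\Theta H^\circ(b))\}\to\Lambda_w(\Theta)\qquad\text{for all }\Theta .
$$
As the limit is finite everywhere, the Gärtner–Ellis upper bound for closed sets (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives
$$
\limsup\lambda^{-1}\ln\Pr(H^\circ(b)/\lambda\in\mathcal F^\epsilon)\le-\inf_{\mathcal F^\epsilon}I_w .
$$
Apply this along the worst sequence, and use Lemma 3.

(ii) If $\gamma<\infty$, take $t>1$ in (i) and sum over at most $N$ levels. If $\gamma=\infty$, use Lemma 2(iii) and (iv). ∎

### A.4 Lower bounds along the path

Let $\varphi(x,u)$ be measurable and even in $u$, with $|\varphi(x,u)|\le Ce^{-|u|/C}$. Define
$$
\Psi(v)=\mathbb E\Big[w(X)X\int\{K_\infty(u+X'v)-K_\infty(u)\}\,e^{\varphi(X,u)}du\Big],
$$
$$
\mathcal E=\mathbb E\Big[w(X)\int(\varphi e^\varphi-e^\varphi+1)(X,u)\,du\Big].
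$$
These are the local score and the entropy cost when the intensity of the residuals is multiplied by $e^\varphi$. The factor $e^\varphi$ is bounded away from zero and infinity, and $\int\{K_\infty(u+t)-K_\infty(u)\}du=t$. So $\Psi$ is Lipschitz and
$$
(v_2-v_1)'(\Psi(v_2)-\Psi(v_1))\ge\|v_2-v_1\|^2/C.\tag{8}
$$

**Lemma 5** *Let $\gamma<\infty$, $A>0$ and $0<\epsilon<1-\gamma\mathcal E$. Take $m\ge N/\ln^5n$ deterministic levels $\tau_1,\dots,\tau_m\in\mathcal J$, at distance at least $\ln^3n/n$ from one another and from the ends of $\mathcal J$. With probability tending to one, at least $N^{1-\gamma\mathcal E-\epsilon}$ of them admit $b\in\mathcal N(\tau_j)$ such that*
$$
\sup_{\|v\|\le A}\|S(b+hv;\tau_j)/\lambda-\Psi(v)\|\le C\epsilon ,\tag{9}
$$
*where $C$ does not depend on $\epsilon$.*

Such levels exist, because $\mathcal J$ has length at least $N/(n\ln n)$.

**Proof of Lemma 5** Let $\mathcal V$ be a finite $\epsilon/2$-net of the ball of radius $A+1$, with $0\in\mathcal V$. Call $b\in\mathcal N(\tau_j)$ a *witness* for $j$ if
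$$
\|S^\circ(b+hv;\tau_j)/\lambda-\Psi(v)\|\le\epsilon\qquad\text{for all }v\in\mathcal V .
$$
Let $R$ be the number of indices $j$ that have a witness.

*Step 1: on $\mathcal G$, a witness satisfies (9).* The map $T(v)=S(b+hv;\tau_j)/\lambda$ is monotone, and is within $2\epsilon$ of $\Psi$ on $\mathcal V$ by Lemma 2(i). Given $\|v\|\le A$, let $e$ be a unit vector in the direction of $T(v)-\Psi(v)$. Choose $v_1\in\mathcal V$ within $\epsilon/2$ of $v+\epsilon e$. Then
$$
\tfrac\epsilon2\|T(v)-\Psi(v)\|\le(T(v)-\Psi(v))'(v_1-v)\le(T(v_1)-\Psi(v))'(v_1-v)\le C\epsilon^2 .
$$
It remains to prove that $\Pr(R\le R_0)\to0$ for $R_0=N^{1-\gamma\mathcal E-\epsilon}$.

*Step 2: the strip selected by the estimator is usually typical.* For a lattice point $b$, let $\mathcal H_b$ be generated by all the $X_i$, the indices in the strip of $b$, and the responses outside it. Given $\mathcal H_b$, the variables $u_i=u_i(b)$ in the strip are independent. Their densities $p_i$ on $[-\ell,\ell]$ depend on the data only through $X_i$, and $p_i=(1+o(1))/(2\ell)$ by (4).

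Consider the following finite list of bounded functions $\psi(x)$: the constant $1$, the function $\int(\varphi e^\varphi-e^\varphi+1)du$, and the coordinates of $x\int\{K_\infty(u+x'v)-K_\infty(u)\}e^\varphi du$ for $v\in\mathcal V$. Call the strip *typical* if, with sums taken over the strip and for all these $\psi$,
$$
\Big|\frac1{2\ell\lambda}\sum_i\psi(X_i)-\mathbb E[w\psi]\Big|\le\eta_n,\qquad\Big\|\sum_iX_i\Big(K^\circ(u_i)-\int K^\circ p_i\Big)\Big\|\le\eta_n\lambda .\tag{10}
$$
Here $\eta_n\ge(\ln n)^{-1/4}$ tends to zero slowly enough to dominate the $o(1)$ terms coming from (4) and (7).

All the sums have variance $O(\ell\lambda)$. By Bernstein's inequality, a given strip is atypical with probability at most $C\exp(-(\ln n)^{1/4}/C)$. This is smaller than any power of $1/\ln n$.

Call $(j,b)$ *ready* if $b\in\mathcal N(\tau_j)$, the strip of $b$ is typical, and $\|S^\circ(b;\tau_j)\|\le\eta_n\lambda$. Lemma 3 and (7) give, uniformly in $j$,
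$$
\Pr\big((j,b)\text{ is ready for some }b\big)\to1.\tag{11}
$$

*Step 3: redrawing a ready strip.* Suppose that $(j,b)$ is ready. Redraw the $u_i$ in the strip from their conditional law given $\mathcal H_b$. We claim that $b$ is a witness for $j$ in the new sample with conditional probability at least
$$
P_n=\exp\{-\lambda(\mathcal E+o(1))\}=N^{-\gamma\mathcal E+o(1)}.\tag{12}
$$

To see this, draw them instead from $\tilde p_i=p_ie^{\varphi(X_i,\cdot)}/z_i$, where
$$
z_i=1+\frac1{2\ell}\Big(\int(e^{\varphi(X_i,u)}-1)\,du+o(1)\Big).
$$
The function $K^\circ-1/2$ is odd almost everywhere, $\varphi$ is even, and $\int K^\circ p_i=1/2+o(1)$. Hence
$$
\int K^\circ(\tilde p_i-p_i)=\frac1{z_i}\int\Big(K^\circ-\int K^\circ p_i\Big)(e^\varphi-1)\,p_i=o(1/\ell).
$$
The strip has $O(\ell\lambda)$ observations. By readiness and the second bound in (10), the tilted mean of $S^\circ(b;\tau_j)$ is therefore $o(\lambda)$.

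For $v\in\mathcal V$, the increment $S^\circ(b+hv;\tau_j)-S^\circ(b;\tau_j)$ involves only the strip. By the first bound in (10), its tilted mean is $\lambda(\Psi(v)+o(1))$. In the same way, the log likelihood ratio $\sum_i(\varphi(X_i,u_i)-\ln z_i)$ has tilted mean $\lambda(\mathcal E+o(1))$.

All these sums have tilted variance $O(\ell\lambda)=o(\lambda^2)$. With tilted probability at least $1/2$, the point $b$ is thus a witness and the log likelihood ratio is at most $\lambda(\mathcal E+o(1))$. Changing the measure back gives (12).

*Step 4: redrawing creates no witness at another level.* Let $\mathcal G_1$ be the event on which the bound on $\bar X$ in Lemma 2(i) holds, and Lemma 2(ii) holds with $\ln^2n$ added to its right-hand side. Redrawing one strip of a sample in $\mathcal G$ leaves $\bar X$ unchanged, and changes $S^\circ$ by at most $C\ell\lambda$ everywhere. So the new sample lies in $\mathcal G_1$.

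On $\mathcal G_1$, let $b$ be a witness for $j$ and $b_1$ a witness for $j_1$. Both scores are $O(\lambda)$, and $S^\circ(b_1;\tau_j)-S^\circ(b_1;\tau_{j_1})=n(\tau_{j_1}-\tau_j)\bar X$. Using $W^{-1}\mu=\nu$ and $\sqrt{t\ln n}\le t/\ln n+\ln^2n$, we obtain
$$
(b_1-b)/\Delta=n(\tau_{j_1}-\tau_j)(\nu+o(1))+O(\ln^2n).\tag{13}
$$
For $j_1=j$, this shows that each index has at most $(\ln n)^C$ witnesses.

For $j_1\ne j$, it gives $|x'(b_1-b)|\ge\Delta\ln^3n/C>2\ell h$ on the support. An observation that moves within the strip of $b$ then stays outside the strip of $b_1$, on the same side. It does not change $S^\circ(b_1+hv;\tau_{j_1})$ for any $v\in\mathcal V$.

Consequently, if the original sample is in $\mathcal G$ and $b$ is a witness for $j$ after the redraw, every witness for another index was already a witness before. So $R$ increases by at most one.

*Step 5: counting.* For fixed $b$, the redrawn sample has the same law as the original. Steps 3 and 4 therefore give
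$$
P_n\Pr\big(\mathcal G,\ R\le R_0,\ (j,b)\text{ ready}\big)\le\Pr\big(\mathcal G_1,\ R\le R_0+1,\ b\text{ is a witness for }j\big).
$$
Sum over $j$ and $b$. By (11), the left side is at least $mP_n(\Pr(R\le R_0)-o(1))$. By (13), the right side is at most $(R_0+1)(\ln n)^C$. Hence
$$
\Pr(R\le R_0)\le o(1)+N^{-\epsilon+o(1)}\to0 .\qquad∎
$$

Property (9) locates the estimator. Suppose that $\Psi(v_0)=t\mu$ with $\|v_0\|\le A-1$, and that $n(\tau-\tau_j)=t\lambda+O(1)$. On $\mathcal G$, (9) gives $S(b+hv;\tau)/\lambda=\Psi(v)-\Psi(v_0)+O(\epsilon)$ for $\|v\|\le A$. By (5) and (8), for small $\epsilon$, every minimizer satisfies
$$
\|\hat\beta(\tau)-b-hv_0\|\le C\epsilon h .\tag{14}
$$

**Lemma 6** *Consider the smooth case with $\gamma<\infty$. Let $M\in\operatorname{int}\mathcal M$ satisfy $\gamma I_w(M)<1$, and let $\delta>0$. With probability tending to one, the set $\{\tau\in\mathcal J:\|\hat M(\tau)-M\|\le\delta\}$ has measure at least $n^{-1}N^{1-\gamma I_w(M)-\delta}$.*

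**Proof of Lemma 6** Write $M=\nabla\Lambda_w(\Theta)$ and take $\varphi(x,u)=k(u)\,x'\Theta x$. Then $\mathcal E=I_w(M)$ and $\Psi(v)=Mv+O(\|v\|^2)$. Apply Lemma 5 with $A=2$ and a small $\epsilon$.

Let $(j,b)$ satisfy (9). By Lemma 2(iv),
$$
S(b+hv;\tau_j)-S(b;\tau_j)=H(b)v+O(\lambda\|v\|^2).
$$
Taking $\|v\|=\sqrt\epsilon$ gives $H(b)/\lambda=M+O(\sqrt\epsilon)$. By (14) with $v_0=0$ and Lemma 2(iv), $\hat M(\tau)=M+O(\sqrt\epsilon)$ on $[\tau_j,\tau_j+1/n]$. These intervals are disjoint. ∎

### A.5 The Hessian and the crossing threshold

Suppose that $\mathcal T$ is fixed, $nh/\ln n\to c\in(0,\infty)$ and $\bar\tau\to\tau_0$. Then $w=q(\tau_0)f_{\tau_0}$ and $\gamma=c/q(\tau_0)$. By (3),
$$
\gamma I_w(q(\tau_0)M)=c\,I_{\tau_0}(M),\qquad\gamma\kappa(w)=c\,\kappa_{\tau_0}.\tag{15}
$$

**Proof of Theorem 1** Apply Lemma 4(ii) to the complement of a small open neighborhood of $\{\gamma I_w\le1\}$. By (15) and the reduction in Section A.2, the graph of $\hat D$ lies in any given neighborhood of the limit set, with probability tending to one. The same argument proves the claim for $nh/\ln n\to\infty$.

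The limit set is compact by the proof of Lemma 1(i). For the reverse inclusion it therefore suffices to approach one of its points $(\tau_0,M)$. For $t\in(0,1)$, the matrix $(1-t)q(\tau_0)M+tW$ is interior to $\mathcal M$, and by convexity $\gamma I_w\le1-t$ there. Apply Lemma 6 to blocks centered at $\tau_0$, with $t$ and $\delta$ small. ∎

**Proof of Theorem 2** At the center of a block,
$$
\frac{nh\,\kappa_{\bar\tau}}{\ln N}=\frac\lambda{\ln N}\,q(\bar\tau)\kappa_{\bar\tau}.
$$
Along a convergent sequence this tends to $\gamma\kappa(w)$, by Lemma 1(iv).

(i) The hypothesis bounds $\lambda/\ln N$ away from zero, and gives $\gamma\kappa(w)>1$ along each convergent sequence. By Lemma 1(ii), the compact set $\{\gamma I_w\le1\}$ has a bounded open neighborhood $\mathcal O$ whose closure misses $\mathcal C$. On $\mathcal G$ and for large $n$, $\hat M(\tau)\in\mathcal O$ implies that $\tau$ is regular, because $\bar X=\mu+o(1)$. Apply Lemma 4(ii) to the complement of $\mathcal O$, and then the reduction in Section A.2.

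(ii) It suffices to show that every subsequence has a further subsequence along which the claim holds. Center the blocks at levels attaining $\Gamma_n$. If $\lambda/\ln N\to0$ there, move the center toward a fixed level in $\mathcal T_n$, where this ratio is bounded below by K2. By continuity of $q$, we can stop where the ratio equals a small positive constant.

In either case we obtain a convergent sequence with $0<\gamma<\infty$ and $\gamma\kappa(w)<1$. By Lemma 1(ii), some $M\in\operatorname{int}\mathcal M$ satisfies the constraint in (1) and $\gamma I_w(M)<1$. For small $\delta$, the levels supplied by Lemma 6 are reversed on $\mathcal G$. ∎

**Proof of Theorem 3** Fix $\delta\in(0,c/c^*)$. By (15), $\gamma\kappa(w)\ge c/c^*$ along every convergent sequence. Choose a bounded open neighborhood of $\{\gamma I_w\le c/c^*-\delta\}$ whose closure misses $\mathcal C$, and apply Lemma 4(i) to its complement. A subsequence argument gives
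$$
\sup_{\tau\in\mathcal T}\Pr(\tau\text{ is not regular})\le Cn^{-c/c^*+\delta}+1/n .
$$
Fubini's theorem and Markov's inequality yield the upper bound.

For the lower bound, center the blocks at a minimizer of $\kappa_\tau$. By Lemma 1(ii) and (15), there are matrices $M\in\operatorname{int}\mathcal M$ that satisfy the constraint in (1) with $\gamma I_w(M)$ arbitrarily close to $c/c^*$. Apply Lemma 6. ∎

### A.6 The largest crossing gap

**Proof of Theorem 4** We are in the rough case, and $g_n\asymp\ln n$. Fix $\delta\in(0,1)$.

*Upper bound.* Take $\lambda=(1+\delta)g_n$. Any interval of length at least $\lambda/n$ splits into intervals with lengths in $[\lambda/n,2\lambda/n]$. It is thus enough to rule out $x'\hat\beta(\varsigma)\le x'\hat\beta(\tau)$ for $x\in\mathcal X$ and $\lambda\le n(\varsigma-\tau)\le2\lambda$. Each such pair lies in a block. Along a convergent sequence, $\gamma\kappa^0(w)\ge1+\delta$.

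Suppose that such a pair exists on $\mathcal G$. Round the two minimizers to lattice points $b$ and $b_1$. Put $g=\lceil n(\varsigma-\tau)\rceil$ and $v=(b_1-b)/(g\Delta)$. By (7),
$$
\sum_iX_i\{\mathbb I(Y_i\le X_i'b_1)-\mathbb I(Y_i\le X_i'b)\}=g\mu+o(\lambda).\tag{16}
$$
Lemma 2(ii) then gives $\|v\|\le C$. Also $\min_{x\in\mathcal X}x'v\le C/\lambda$.

Let $A_b$ be the event that (16) holds for some lattice point $b_1$ and integer $g\in[\lambda,2\lambda+1]$ that satisfy these two bounds on $v$. It is determined by the strip of $b$, and is a union of at most $(\ln n)^C$ events.

Take any sequence of these events, and pass to a subsequence with $v\to v_0$. Then $x'v_0\le0$ for some $x\in\mathcal X$, so $J_w(v_0)\ge\kappa^0(w)$ by Lemma 1(iii). By (4), the cumulant generating function of the sum in (16) is $g(L_w(\theta,v_0)+o(1))$. For each fixed $\theta$, Markov's inequality bounds the probability of (16) by
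$$
\exp\{-g(\theta'\mu-L_w(\theta,v_0)+o(1))\}.
$$
Choosing $\theta$ suitably shows that $\max_b\Pr(A_b)\le N^{-1-\delta/2}$ for large $n$.

By (7), Lemma 3 and a union bound over at most $N$ levels, the block contains such a pair with probability $O(N^{-\delta/3})$. The reduction in Section A.2 gives $\Pr(G_n\le\lambda/n)\to1$.

*Lower bound.* Take $\lambda=(1-\delta)g_n$, and center the blocks at levels attaining $g_n$. Along a convergent subsequence, $\gamma\kappa^0(w)=1-\delta$. Choose $v$ and $x\in\mathcal X$ with $x'v<0$ and $\gamma J_w(v)<1$. Let $\theta$ attain $J_w(v)$. Its first-order condition is
$$
\mathbb E\big[w(X)\,X\,(X'v)\,e^{\operatorname{sgn}(X'v)X'\theta}\big]=\mu .
$$
Take
$$
\varphi(y,u)=\operatorname{sgn}(y'v)\,y'\theta\ \mathbb I(|u|\le|y'v|/2).
$$
Then $\mathcal E=J_w(v)$ and $\Psi(\pm v/2)=\pm\mu/2$. By Lemma 5 and (14), with probability tending to one there is a $j$ such that
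$$
\Big\|\hat\beta\Big(\tau_j+\frac\lambda{2n}\Big)-\hat\beta\Big(\tau_j-\frac\lambda{2n}\Big)-hv\Big\|\le C\epsilon h .
$$
For small $\epsilon$, these two fits are in the wrong order at $x$. Hence $G_n\ge\lambda/n$.

The levels $\tau_j$ may be chosen among the cell midpoints of any given grid of mesh $\lambda/n$. This proves the remark on grids in Section 3.4. ∎

### A.7 The corollaries

**Proof of Corollary 1** Pass to a subsequence with $nh/\ln n\to c\in[0,\infty]$. If $c>0$, then K2 holds and $\Gamma_n\to c/c^*$, so Theorem 2 applies. If $c=0$, then K3 holds and Theorem 4 gives a crossing. This proves (i).

For (ii), Theorem 1 gives consistency if $c=\infty$. If $0<c<\infty$, its limit set contains $(\tau,(1+t)D(\tau))$ for a small $t>0$. With probability tending to one, $\hat q(\cdot|x)$ is then close to $q(\tau|x)/(1+t)$ at some level near $\tau$, so it is not uniformly consistent. If $c=0$, the crossing given by Theorem 4 with $\mathcal X=\{x\}$ forces a nonregular level. ∎

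**Proof of Corollary 2** We use two facts on regular variation (Bingham, Goldie and Teugels, 1987, Theorems 1.5.2 and 1.5.6). First, $\chi(t\tau)/\chi(\tau)\to t^{1+\xi}$ as $\tau\to0$, locally uniformly in $t>0$. Second, this ratio is at least $\sqrt t/2$ when $t\ge1$ and $t\tau$ is small enough.

Since $\nu(\tau)$ is constant, the first fact gives Q2 at zero. Regular variation also gives $\tau_n^*=n^{-(1-\alpha)/(1+\xi)+o(1)}$, so that
$$
\ln N(\tau_n^*)\sim\frac{\alpha+\xi}{1+\xi}\ln n .
$$
Let $\mathcal T_n=[t_0\tau_n^*,1/2]$ for a fixed $t_0>0$. On this interval $\tau(1-\tau)q(\tau)\ge n^{-o(1)}$, so K2 holds.

At $\tau=t\tau_n^*$, the ratio $nh\kappa_\tau/\ln N(\tau)$ tends to $t^{1+\xi}$, locally uniformly in $t$. For a large fixed $A$, it exceeds $2$ on $[A\tau_n^*,1/2]$. This follows from the second fact, the positivity of $\chi$ on compact sets, and $\ln N(\tau)\le\ln n$.

Hence $\liminf\Gamma_n>1$ if $t_0>1$, and $\limsup\Gamma_n<1$ if $t_0<1$. Theorem 2 completes the proof. ∎
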